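# Mercer theorem for densities close to a constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian kernel on $\mathbf R^n$ has no Mercer expansion with respect to Lebesgue measure, and its usual expansions rely on a decaying density. We determine how little the constant density has to be changed, among radial densities, for an expansion to exist. Let $K$ be a radial Mercer kernel with exponential decay and let $\omega$ be a mildly regular envelope. There is a radial density $r$ with $|r(x)-1|\le\omega(|x|)$ for which the Mercer theorem holds if and only if $\int_0^\infty\omega^2=\infty$. The density can be chosen smooth and tending to $1$, and the eigenvalues are then dense in an interval.

*Keywords:* Mercer kernel; Reproducing kernel Hilbert spaces; Noncompact integral operator; Pure point spectrum

## 1. Introduction

Let $K$ be a Mercer kernel on $\mathbf R^n$, that is, a real, continuous, symmetric and positive semidefinite function on $\mathbf R^n\times\mathbf R^n$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space. A measure $d\mu=r(x)\,dx$ with $r>0$ gives the operator
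$$L_Kf(x)=\int K(x,y)f(y)\,d\mu(y)$$
on $L^2(\mu)$. We say that *the Mercer theorem holds* for $K$ and $r$ if there are numbers $\lambda_i>0$ and continuous functions $\phi_i$, orthonormal in $L^2(\mu)$, such that
$$K(x,y)=\sum_i\lambda_i\phi_i(x)\phi_i(y),\qquad x,y\in\mathbf R^n.\tag{1.1}$$

Sun [14, Theorems 2 and 3] proved (1.1) under three hypotheses:

- each $K(x,\cdot)$ lies in $L^2(\mu)$;
- $L_K$ is bounded and positive, and its range consists of continuous functions;
- the closure of this range has an orthonormal basis of eigenfunctions. This is Assumption 3 of [14], in the sense in which it is used in (2.11) there.

The convergence is then absolute and locally uniform, and $\{\sqrt{\lambda_i}\phi_i\}$ is an orthonormal basis of $\mathcal H_K$. For other general forms of the theorem see [3,13].

The third hypothesis is normally checked by showing that $L_K$ is compact, as in the example of [14], where $K$ is Gaussian and $r\in L^2(\mathbf R^n)$. For the same kernel and $r\equiv1$ the spectrum is continuous and (1.1) fails. But the hypothesis itself does not ask for compactness. Can it hold for a density that does not decay, and how close to $1$ can such a density be?

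We consider kernels
$$K(x,y)=k(|x-y|),\qquad k\not\equiv0,\qquad |k(u)|\le Ce^{-\gamma_0u},\quad\gamma_0>0.\tag{1.2}$$
They include the Gaussian, Matérn and Wendland kernels. From now on a *density* is a positive measurable function $r$ with $r$ and $1/r$ bounded. We measure closeness by a bounded measurable envelope $\omega:[0,\infty)\to(0,\infty)$ such that, for some $c>0$,
$$t\,\omega(t)^2\ge c\,s\,\omega(s)^2\qquad\text{whenever $s$ is large and } s\le t\le s^2.\tag{1.3}$$
Our answer, Theorem 2, is that *the Mercer theorem holds for some radial density with $|r(x)-1|\le\omega(|x|)$ exactly when $\int_0^\infty\omega^2=\infty$.* For instance, one can have $r(x)-1=O((|x|\log|x|)^{-1/2})$.

The closest earlier results concern Schrödinger operators on the half line; see the survey [5].

- Square integrable potentials preserve the absolutely continuous spectrum [4].
- Random potentials of size $x^{-\alpha}$ give pure point spectrum for $\alpha<1/2$. At $\alpha=1/2$ they give singular continuous spectrum at the energies where the coupling is weak [10].
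- The constructions of Naboko and Simon give a dense set of eigenvalues with decay almost $1/x$, but the eigenfunctions are not complete.

By a theorem of Totik, orthogonal polynomials on the circle admit pure point measures with recursion coefficients in every $\ell^p$, $p>2$ [11, Section 2.10]. Without decay, pure point spectrum is generic for bounded potentials on $\mathbf Z$ [1], and it occurs for some random operators with long range hopping [7]. We know of no earlier construction of a complete system of eigenfunctions under every regular envelope outside $L^2$, even for differential operators.

This construction is our main contribution. A ripple of amplitude $w$ and length of order $L/w$ damps a spectral window of length about $w$ by a factor $e^{-L}$. So treating a set $\Sigma$ of spectral values costs about $L|\Sigma|$ in $\int(r-1)^2$. To confine eigenfunctions at distance $R$ we need $L\gg\log R$, which is too expensive for a fixed $\Sigma$. We show that a barrier of moderate strength already forces most of a spectral measure into a small part of $\Sigma$. The next barrier can then be both stronger and cheaper, and after many steps the strength overtakes $\log R$.

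Several tools are borrowed. Trace norm decoupling by barriers goes back to Simon and Spencer [12], and barriers made of periodic pieces are used by Becker and Yang [2]. The comparison of the spectra of two boxes is due to von Dreifus and Klein [6]. The converse half of Theorem 2 adapts the method of [4,8,9], and is included to show that the construction is sharp. For $n\ge2$ that half concerns radial densities only. The results of [2] suggest that nonradial densities may behave differently.

## 2. Diagonalization on the half line

In this section we construct the density under two assumptions. Section 3 reduces radial kernels to this setting.

We use complex scalars and write $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Functions are identified with multiplication operators. For an interval $I$, the concentric interval three times as long is $3I$. Partitions are into half-open intervals.

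**Assumption 1.** $A$ is a positive integral operator on $L^2(0,\infty)$ with a real symmetric kernel. There are $\gamma>0$ and a real even function $q$ such that
$$|q(u)|\le Ce^{-\gamma|u|},\qquad |A(s,t)-q(s-t)|\le\frac{Ce^{-\gamma|s-t|}}{(1+s+t)^2}.\tag{2.1}$$
The function $a(p)=\int q(u)e^{-ipu}du$ is nonnegative and not identically zero.

**Assumption 2.** The envelope $\omega$ satisfies (1.3) and $\int_0^\infty\omega^2=\infty$.

Let $A_0$ be convolution by $q$ on $L^2(\mathbf R)$. Its symbol $a$ is even, analytic and tends to $0$, so the critical values of $a$ can accumulate only at $0$. A compact interval $\Lambda\subset(0,\infty)$ is *regular* if it contains none of them and $0<|\Lambda|\le1$.

For a function $\frac12\le\rho\le2$ put $S=\rho^{1/2}A\rho^{1/2}$, and let $E$ be the spectral measure of $S$. Constants $C$ are always independent of $\rho$. We have $|S(s,t)|\le Ce^{-\gamma|s-t|}$, and therefore
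$$\|\psi E(\Lambda)\|_2\le(\min\Lambda)^{-1}\|\psi S\|_2\le C\|\psi\|_{L^2}.\tag{2.2}$$
Changing $\rho$ by $\delta$ in the supremum norm changes $S$ by at most $C\delta$ in the operator norm.

We first open a gap at a given spectral value.

**Lemma 1.** *For a regular interval $\Lambda$ there is $g\in(0,\frac14)$ with the following property. For $\lambda\in\Lambda$ and $0<w\le g$ there is a smooth function $\beta=\beta_{\lambda,w}:\mathbf R\to[1-w,1+w]$ such that*
$$\|(\beta^{1/2}A_0\beta^{1/2}-\lambda)u\|\ge gw\|u\|,\qquad u\in L^2(\mathbf R).$$

**Proof.** Write the real solutions of $a(p)=\lambda$ as $\pm p_1,\dots,\pm p_m$, with $p_1>\dots>p_m>0$. Their number is constant on $\Lambda$. If $m=0$, take $\beta=1$. Otherwise choose $\delta>0$, uniformly in $\lambda$, such that $4\delta<p_m$, $4\delta<p_j-p_{j+1}$, and $a'$ keeps its sign and varies by at most a factor $2$ on each $[p_j-\delta,p_j+\delta]$. Let $F_j$ be the space of functions with frequencies in $\{p:\ \big||p|-p_j\big|\le\delta\}$.

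For $v>0$, the compression of $A_0-\lambda-2v\cos(2p_js)$ to $F_j$ is the direct integral of the matrices
$$\begin{pmatrix}a(p_j+\xi)-\lambda&-v\\-v&a(p_j-\xi)-\lambda\end{pmatrix},\qquad|\xi|\le\delta.$$
The diagonal entries have opposite signs. If $M$ is the larger of their moduli, the determinant has modulus at least $M^2/2+v^2$ and the norm is at most $M+v$. So the inverse has norm at most $2/v$.

We choose $c_m=1,c_{m-1},\dots,c_1$ in turn, independently of $\lambda$ and $v$, and put $V_j=\sum_{l\ge j}2c_l\cos(2p_ls)$. We require that the compression of $A_0-\lambda-vV_j$ to $F_j\oplus\dots\oplus F_m$ have an inverse of norm at most $C/v$. This holds for $j=m$.

Suppose it holds for $j+1$. The frequency $2p_j$ is too large to connect $F_{j+1}\oplus\dots\oplus F_m$ with itself or with $F_j$. Hence $c_j$ enters only the $F_j$ block. For large $c_j$ that block has an inverse of norm at most $[v(c_j/2-\|V_{j+1}\|_\infty)]^{-1}$, while the off-diagonal blocks have norm at most $v\|V_{j+1}\|_\infty$. Taking the Schur complement proves the assertion for $j$ when $c_j$ is large enough.

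At the remaining frequencies $|a-\lambda|$ is bounded below, so for small $v$ they contribute $O(v^2)$ to one more Schur complement. Thus $\|(A_0-\lambda-vV_1)^{-1}\|\le C/v$. Put $\beta=(1+vV_1/\lambda)^{-1}$, with $v$ a small fixed multiple of $w$. The identity
$$\beta^{1/2}A_0\beta^{1/2}-\lambda=\beta^{1/2}(A_0-\lambda-vV_1)\beta^{1/2}$$
finishes the proof. □

Let $\psi_\kappa(s)=e^{-\kappa|s-b|}$. The Schur test gives $\|[S,\psi_\kappa]\psi_\kappa^{-1}\|\le C\kappa$ for $\kappa\le\gamma/4$ and all $b$. Fix $0<\varepsilon\le\min\{1,\gamma/8\}$, depending on $A$ and $\Lambda$, such that
$$\|[S,\psi_\kappa]\psi_\kappa^{-1}\|\le gw/4\qquad\text{for } \kappa\le2\varepsilon w,\ w\le1.\tag{2.3}$$

Let $1\le L\le R^{1/4}$. We say that $\rho$ has a *barrier of strength $L$ at scale $R$* for an interval $I\subset\Lambda$ if there are $\lambda\in I$, $w\in[R^{-2/3},R^{-1/2}]$ and an interval
$$B=\Big[b-\frac{2L}{\varepsilon w},\,b+\frac{2L}{\varepsilon w}\Big]\subset\Big[\frac{5R}4,\frac{7R}4\Big]$$
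such that
$$\frac{gw}8<|I|\le\frac{gw}4,\qquad|\rho-1|\le2w\ \text{ on }[R,2R],\qquad|\rho-\beta_{\lambda,w}|\le R^{-3/4}\ \text{ on }B.$$

It is essential that the next estimates lose no power of $R$.

**Lemma 2.** *There are $R_*$ and $C$, depending only on $A$ and $\Lambda$, with the following property. Given a barrier as above with $R\ge R_*$, there is a function $0\le\chi\le1$, equal to $1$ on $(0,5R/4]$ and to $0$ on $[7R/4,\infty)$, such that*
$$\|[S,\chi]E(I)\|\le Ce^{-L},\qquad\|E(I)[S,\chi]E(I)\|_1\le C|I|e^{-2L}.\tag{2.4}$$

**Proof.** Extend $S$ and $E=E(I)$ by zero to $L^2(\mathbf R)$. For $\kappa\in\{\varepsilon w,2\varepsilon w\}$ put $Y_\kappa=\|\psi_\kappa E\|_2$, which is finite by (2.2). The identity
$$(S-\lambda)\psi E=\psi E\,(S-\lambda)E+[S,\psi]E\tag{2.5}$$
and (2.3) give
$$\|(S-\lambda)\psi_\kappa E\|_2\le\tfrac12gwY_\kappa.\tag{2.6}$$
Let $M=[9R/8,15R/8]$. By (2.1) and the Schur test, $\|(S-A_0)1_M\|\le Cw$. By (2.2), for large $R$,
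$$\|1_{\mathbf R\setminus M}\psi_\kappa E\|_2\le C\kappa^{-1/2}e^{-\kappa R/8}\le we^{-L}.\tag{2.7}$$
Hence $\|(A_0-\lambda)\psi_\kappa E\|_2\le C_1w(Y_\kappa+1)$.

Let $\Pi$ be the Fourier projection onto $\{p:|a(p)-\lambda|\le2C_1w\}$. This set has measure $O(w)$ because $\Lambda$ is regular. Therefore
$$\|(1-\Pi)\psi_\kappa E\|_2\le\tfrac12(Y_\kappa+1),\qquad\|\Pi\psi_\kappa\|_2^2\le Cw/\kappa.$$
It follows that $Y_\kappa\le C$ for both values of $\kappa$.

Now take $\kappa=2\varepsilon w$. Put $T=\beta^{1/2}A_0\beta^{1/2}$ and let $B'$ be the middle half of $B$. For large $R$ the Schur test gives
$$\|(S-T)1_{B'}\|\le CR^{-3/4}+Ce^{-\gamma/(2w)}\le gw/4,\qquad\|(S-T)1_M\|\le Cw.$$
Outside $B'$ we have $\psi_\kappa\le e^{-L}\psi_{\kappa/2}$. So Lemma 1, (2.6) and (2.7) yield
$$gwY_\kappa\le\|(T-\lambda)\psi_\kappa E\|_2\le\tfrac34gwY_\kappa+Cwe^{-L}(Y_{\kappa/2}+1).$$
Thus $Y_\kappa\le Ce^{-L}$.

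Let $\chi$ fall linearly from $1$ to $0$ on $[b,b+1/\kappa]$ and be constant on either side. If $\chi(s)\ne\chi(t)$, then $|s-b|$ and $|t-b|$ are at most $|s-t|+1/\kappa$. The Schur test then gives $\|\psi_\kappa^{-1}[S,\chi]\psi_\kappa^{-1}\|\le C\kappa$. The two norms in (2.4) are consequently at most $C\kappa Y_\kappa$ and $C\kappa Y_\kappa^2$. □

Fix a smooth function $0\le\varphi\le1$, equal to $1$ on $[0,1]$ and supported in $(-1,2)$. Let $\varphi_I$ be its affine copy for the interval $I$. For a unit vector $f$ with bounded support, write $\nu=\langle E(\cdot)f,f\rangle$.

The next lemma says that, behind a barrier, the part of $\nu$ with bounded density on a fine scale has little mass.

**Lemma 3.** *In the situation of Lemma 2, divide $I$ into cells of equal length $\eta\le R^{-2}$. Let $\Gamma$ be a union of cells $\Delta$ that satisfy $\nu(\Delta)\le\theta\eta$. Then*
$$\nu(\Gamma)\le C(e^{-L}+R^{-1/6})\big(\theta\,|I|\,\nu(3I)\big)^{1/2}+CR^{-2},$$
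*where $C$ depends only on $A$, $\Lambda$ and $f$.*

**Proof.** Put $u=E(\Gamma)f$ and $u_\tau=e^{-i\tau S}u$. For any $v$, the complex measure $m=\langle E(\cdot)u,v\rangle$ satisfies $|m|(\Delta)^2\le\theta\eta\|E(\Delta)v\|^2$ on every cell. Inserting the weight $e^{1-\eta^2\tau^2}$ and integrating over $\mathbf R$, we get
$$\int_0^{1/\eta}|\langle u_\tau,v\rangle|^2d\tau\le\frac C\eta\iint e^{-(x-y)^2/4\eta^2}d|m|(x)\,d|m|(y)\le\frac C\eta\sum_\Delta|m|(\Delta)^2\le C\theta\|v\|^2.$$
By the singular value decomposition, $\int_0^{1/\eta}|\langle Zu_\tau,u_\tau\rangle|\,d\tau\le C\theta\|Z\|_1$ for every trace class operator $Z$.

Apply this to $y(\tau)=\langle\chi u_\tau,u_\tau\rangle$ and to $y'(\tau)=i\langle[S,\chi]u_\tau,u_\tau\rangle$. Since $\|E(I)\chi E(I)\|_1\le CR$ by (2.2), Lemma 2 gives
$$\|1_{(0,R]}u\|^2\le y(0)\le\eta\int_0^{1/\eta}y+\int_0^{1/\eta}|y'|\le C\theta(\eta R+|I|e^{-2L})\le C\theta|I|(R^{-1/3}+e^{-2L}).$$

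Conjugating $S$ by $e^{\gamma\min(s,R)/2}$ gives an operator of norm at most $C$. Hence $\|1_{(R,\infty)}e^{i\tau S}f\|\le Ce^{C|\tau|-\gamma R/2}$. Write $\varphi_I(S)$ as a Fourier integral and split it where $|\tau|$ is a small multiple of $R$. Since $R|I|\ge gR^{1/3}/8$ and $\widehat\varphi$ decays rapidly,
$$\|1_{(R,\infty)}\varphi_I(S)f\|\le CR^{-2}.$$
Finally, $\nu(\Gamma)=\langle u,\varphi_I(S)f\rangle$ and $\|\varphi_I(S)f\|^2\le\nu(3I)$. Splitting this inner product at $R$ proves the lemma. □

We can now construct the density.

**Theorem 1.** *Suppose that Assumption 2 holds, and let a countable family of operators satisfying Assumption 1 be given. There is a smooth function $\frac12\le\rho\le2$, equal to $1$ near $0$ and tending to $1$ at infinity, such that $|\rho-1|\le\omega$ and $\rho^{1/2}A\rho^{1/2}$ has pure point spectrum for every $A$ in the family.*

**Proof.** *Step 1. Parameters.* Call $[2^l,2^{l+1}]$ block $l$, and put
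$$h_l=\min\Big\{1,\ 2^{l-2}\inf_{\text{block }l}\omega^2\Big\},\qquad w_l=(2^{-l}h_l)^{1/2}.$$
Thus $2w_l\le\omega$ on block $l$. For large $l$ and some $c_0\in(0,1)$,
$$h_{l'}\ge c_0h_l\quad(l\le l'\le16l),\qquad h_l\ge l^{-C},\qquad\sum_lh_l=\infty.\tag{2.8}$$
The first inequality follows from five applications of (1.3), and the second by iterating the first. The series diverges because (1.3) bounds the integral of $\omega^2$ over block $l-1$ by $C2^l\inf_{\text{block }l}\omega^2$. Fix a power of two $P\ge\max\{32,2/c_0\}$.

Consider the triples $(A,f,\Lambda)$, where $A$ is in the family, $f$ is in a countable dense set of unit vectors with bounded support, and $\Lambda$ is a regular interval with rational endpoints. List them so that each occurs infinitely often.

For the $p$th entry take $L=p+160/(g\varepsilon)$. Then take a large integer $l_*$, greater than the numbers $l^*$ of earlier entries. Let $l^*$ be the least integer for which $H=\sum_{l=l_*}^{l^*}h_l\ge L^2$, so that $H\le L^2+1$. Divide $\Lambda$, up to an endpoint, into consecutive intervals $J_l$ with
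$$|J_l|=|\Lambda|h_l/H,\qquad l_*\le l\le l^*.$$

Each $J_l$ will be treated in stages $j=0,1,\dots$. Stage $j$ takes place in block $16^jl$ and has the parameters
$$R_j=2^{16^jl},\qquad w=w_{16^jl},\qquad L_j=P^jL.$$
It uses a set $\Sigma_j$, where
$$J_l=\Sigma_0\supset\Sigma_1\supset\cdots,\qquad|\Sigma_j|=P^{-2j}|J_l|.$$
We partition $\Sigma_j$ in two ways into dyadic subintervals of $J_l$. The *windows* have length in $(gw/8,gw/4]$, and the *cells* have length $\eta_j=|J_l|R_j^{-2}$. The set $\Sigma_{j+1}$ will consist of a fraction $P^{-2}$ of the cells.

By (2.8), the numbers $P^j$, $L_j$, $1/|J_l|$ and $1/h_{16^jl}$ are bounded by a power of $\log R_j$, up to a factor depending on the entry. So we can choose $l_*$ such that, for all $l$ and $j$:

- $R_j\ge R_*$, $\ L_j\le R_j^{1/4}$, $\ R_j^{-2/3}\le w\le g$ and $\eta_j\ge R_j^{-3}$;
- the interval $J_l$, the windows of stage $0$, the cells of stage $0$, the windows of stage $1$, and so on, have decreasing lengths;
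- the number $P^{-2j}R_j^2$ of cells is divisible by $P^2$;
- $2^{-l/2}$ is less than the lengths of the neighbours of $J_l$.

Let $J_l^+$ be $J_l$ extended by $2^{-l/2}$ at both ends. For a fixed entry, no point lies in more than three of the $J_l^+$.

*Step 2. Construction.* Put $X_N=2^{16^N}$, $\Omega_N=(0,X_N]$ and $\Omega_N'=[X_N+1,X_{N+3}-1]$. Let $S_\Omega$ be the compression of $S$ to $L^2(\Omega)$. Start with $\rho\equiv1$ and visit the blocks in increasing order. On reaching $[R,2R]$, perform three operations.

(i) *Separation.* Suppose $R=X_{N+3}$ with $N\ge N_0$, where $N_0$ is a large fixed integer. Take a smooth $0\le\zeta_N\le1$, supported in $(X_N,X_{N+3})$ and equal to $1$ on $\Omega_N'$. Multiply $\rho$ by $1+\xi_N\zeta_N$, with $0\le\xi_N\le1/R$ chosen below. This leaves $S_{\Omega_N}$ unchanged and multiplies $S_{\Omega_N'}$ by $1+\xi_N$.

Consider those of the first $N$ operators $A$ for which $\sup_s\int A(s,t)^2dt\le N$. By the Hilbert–Schmidt bound, each of their two compressions has at most $4N^3R$ eigenvalues in $[1/N,\infty)$. Put $d_N=R^{-4}$. We require $|(1+\xi_N)\lambda'-\lambda|>4d_N$ for all such eigenvalues $\lambda$ of $S_{\Omega_N}$ and $\lambda'$ of $S_{\Omega'_N}$. The excluded values of $\xi_N$ have measure at most $128N^8R^{-2}<1/R$, so a choice exists.

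(ii) *Selection.* Suppose stage $j+1$ of some $J_l$ takes place in this block. Let $S'$ be the operator formed from its $A$ and the current $\rho$. Give each cell $\Delta$ of $\Sigma_j$ the weight $\langle\varphi_\Delta(S')f,f\rangle$. Let $\Sigma_{j+1}$ consist of the fraction $P^{-2}$ of the cells with the largest weights.

(iii) *Barriers.* For each $j$, at most one $J_l$ has its stage $j$ in this block. Reserve for it the interval
$$\big[(\tfrac74-2^{-j-1})R,\ (\tfrac74-2^{-j-2})R\big].$$
Give each window $I$ of $\Sigma_j$ its own subinterval, of length $5L_j/(\varepsilon w)$. There is enough room, since by (2.8) the total length is at most
$$\frac{40|\Sigma_j|L_j}{g\varepsilon w^2}\le\frac{40}{g\varepsilon L}(Pc_0)^{-j}R\le2^{-j-2}R.$$
On this subinterval set $\rho=1+\zeta(\beta_{\lambda,w}-1)$. Here $\lambda\in I$, and $0\le\zeta\le1$ is smooth, compactly supported in the subinterval and equal to $1$ on its middle four fifths.

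From now on $\rho$, $S$ and $E$ denote the final objects. Each point is affected at most once by (iii) and three times by (i), so $\rho$ is smooth. Operation (i) changes $\rho$ on block $l$ by $O(2^{-l})$ in total. If $N_0$ and the first $l_*$ are large, it follows that $|\rho-1|\le2w_l$ on block $l$ and that $\frac12\le\rho\le2$ throughout the construction. Moreover, $\rho$ has a barrier of strength $L_j$ at scale $R_j$ for every window of $\Sigma_j$.

After $\xi_N$ is chosen, $\rho$ changes on $(0,X_{N+3}]$ only by $O(X_{N+3}^{-16})=o(d_N)$. Hence, for each $A$ and all large $N$,
$$\text{no }\lambda\ge2/N\text{ is within }d_N\text{ of both }\sigma(S_{\Omega_N})\text{ and }\sigma(S_{\Omega_N'}).\tag{2.9}$$

*Step 3. Little mass is discarded.* Fix an entry and one of its intervals $J_l$. In this step the constants depend on the triple and on $P$, but not on $L$, $l_*$, $l$ or $j$.

The set $\Sigma_{j+1}$ is selected at scale $R_j^{16}$, so $\|S-S'\|\le CR_j^{-8}$. The Fourier representation of $\varphi_\Delta$ gives
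$$\|\varphi_\Delta(S)-\varphi_\Delta(S')\|\le C\eta_j^{-1}\|S-S'\|\le CR_j^{-5}.$$
A discarded cell has weight at most the average weight of the $|\Sigma_{j+1}|/\eta_j$ retained cells. Also $\sum_\Delta\varphi_\Delta\le3\cdot1_{J_l^+}$. So every discarded cell satisfies $\nu(\Delta)\le\theta\eta_j$, where
$$\theta=\frac{3\nu(J_l^+)}{|\Sigma_{j+1}|}+CR_j^{-2}.$$
Apply Lemma 3 in each of the $O(R_j^{2/3})$ windows and sum by the Cauchy–Schwarz inequality. This gives
$$\begin{aligned}\nu(\Sigma_j\setminus\Sigma_{j+1})&\le C(e^{-L_j}+R_j^{-1/6})\big(\theta|\Sigma_j|\nu(J_l^+)\big)^{1/2}+CR_j^{-1}\\&\le Ce^{-L_j}\nu(J_l^+)+CR_j^{-1/6}.\end{aligned}$$
Put $\Sigma^{(l)}=\bigcap_j\Sigma_j$. Summing over $j$ and $l$, we obtain
$$\sum_{l=l_*}^{l^*}\nu(J_l\setminus\Sigma^{(l)})\le C(e^{-L}+2^{-l_*/6}).\tag{2.10}$$

*Step 4. The retained mass is atomic.* Fix $l$, let $N$ be large and write $d=d_N$. There is $j$, with $N-j$ independent of $N$, such that the blocks of stages $j$, $j+1$ and $j+3$ lie in $[X_{N-1},X_N]$, $[X_N,X_{N+1}]$ and $[X_{N+2},X_{N+3}]$ respectively.

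Intersect $\Sigma^{(l)}$ with the dyadic subintervals of $J_l$ whose length lies in $(d/4,d/2]$. This gives at most $4/d$ nonempty pieces. Each piece $\Delta$ lies in a single window at each of the three stages. Let $\chi_j,\chi_{j+1},\chi_{j+3}$ be the corresponding functions from Lemma 2, and put
$$\psi=\chi_j,\qquad\psi'=\chi_{j+3}-\chi_{j+1}.$$
Then $\psi$ is supported in $\Omega_N$ and $\psi f=f$. The function $\psi'$ is supported in $\Omega_N'$ and equals $1$ on $[X_{N+1},X_{N+2}]$.

Take $\lambda\in\Delta$. If $\operatorname{dist}(\lambda,\sigma(S_{\Omega_N}))\ge d$, then (2.5) and (2.4) give
$$d\|\psi E(\Delta)\|\le\|(S-\lambda)\psi E(\Delta)\|\le\tfrac d2\|\psi E(\Delta)\|+Ce^{-L_j}.$$
Otherwise, by (2.9), the same inequalities hold with $\psi'$. In both cases $\|\psi'E(\Delta)\|\,\|E(\Delta)\psi\|\le Cd^{-1}e^{-L_j}$. Summing over the pieces,
$$\sup_{\tau\in\mathbf R}\|1_{[X_{N+1},X_{N+2}]}e^{-i\tau S}E(\Sigma^{(l)})f\|\le Cd_N^{-2}e^{-L_j}.$$
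Here $\log(1/d_N)=O(16^N)$, while $L_j$ is a fixed multiple of $P^N$ and $P\ge32$. So the right side is summable in $N$.

Since $1_{(0,X]}E(\Lambda)$ is compact for every $X$, the orbit of $E(\Sigma^{(l)})f$ under $e^{-i\tau S}$ is precompact. By Wiener's theorem, a vector with precompact orbit lies in the closed span of the eigenvectors. Thus the continuous part $\nu_c$ of $\nu$ vanishes on $\Sigma^{(l)}$.

Now (2.10) bounds $\nu_c(\Lambda)$. The triple occurs infinitely often, with $L$ and $l_*$ tending to infinity, so $\nu_c(\Lambda)=0$. The intervals $\Lambda$ cover all but countably many points of $[0,\infty)$, and the vectors $f$ are dense in the unit sphere. This proves Theorem 1. □

## 3. The integral operator of a radial kernel

Let $K$ satisfy (1.2) and let $r$ be a density. Multiplication by $\sqrt r$ identifies $L_K$ with the operator $S_r$ on $L^2(\mathbf R^n)$ whose kernel is $\sqrt{r(x)}K(x,y)\sqrt{r(y)}$.

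**Proposition 1.** *The Mercer theorem holds for $K$ and $r$ if and only if $S_r$ has pure point spectrum. In that case all three hypotheses of [14] are satisfied.*

**Proof.** The first two hypotheses follow from (1.2), the Schur test, positive semidefiniteness and dominated convergence. Pure point spectrum is the third. So it implies (1.1) by [14, Theorem 2].

Conversely, assume (1.1). Its partial sums are bounded by $k(0)$. For bounded $f$ with compact support, dominated convergence gives $\langle L_Kf,f\rangle=\sum_i\lambda_i|\langle f,\phi_i\rangle|^2$. Hence $\lambda_i\le\|L_K\|$ and $L_K=\sum_i\lambda_i\langle\cdot,\phi_i\rangle\phi_i$. □

**Proposition 2.** *There are countably many operators $A$ satisfying Assumption 1 such that, for every radial density $r(x)=\rho(|x|)$, the operator $S_r$ is unitarily equivalent to the direct sum of the operators $\rho^{1/2}A\rho^{1/2}$.*

**Proof.** For $n=1$, the even and odd functions give $A(s,t)=k(|s-t|)\pm k(s+t)$, and we take $q(u)=k(|u|)$.

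For $n\ge2$, decompose into spherical harmonics. Use the Funk–Hecke formula and substitute $y=2\sqrt{st}\sin(\vartheta/2)$, where $\vartheta$ is the polar angle. In degree $\ell$ this gives
$$A(s,t)=|\mathbf S^{n-2}|\int_0^{2\sqrt{st}}k\big(\sqrt{(s-t)^2+y^2}\big)\,P_\ell\Big(1-\frac{y^2}{2st}\Big)\Big(1-\frac{y^2}{4st}\Big)^{\frac{n-3}2}y^{n-2}\,dy,$$
where $P_\ell$ is the zonal polynomial with $P_\ell(1)=1$. Put
$$q(u)=|\mathbf S^{n-2}|\int_0^\infty k\big(\sqrt{u^2+y^2}\big)y^{n-2}\,dy.$$
Then $a$ is the radial profile of the Fourier transform of $k(|\cdot|)$, so it is nonnegative and not identically zero.

We have $|k(\sqrt{u^2+y^2})|\le Ce^{-\gamma_0(|u|+y)/2}$. Suppose $st\ge1$. On $y\le\sqrt{st}$, the product of the two extra factors in $A$ is $1+O(y^2/st)$. The range $y\ge\sqrt{st}$ contributes $O(e^{-\gamma_0|s-t|/2-\gamma_0\sqrt{st}/4})$ to either integral. If $st\le1$, both integrals are $O(e^{-\gamma_0|s-t|/2})$. Hence
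$$|A(s,t)-q(s-t)|\le C(1+st)^{-1}e^{-\gamma_0|s-t|/2}.$$
Since $(s+t)^2=(s-t)^2+4st$, (2.1) follows with $\gamma=\gamma_0/4$. □

For the converse we carry the Deift–Killip argument [4] over to integral operators. We use its local form [8] and the semicontinuity of entropy [9].

**Proposition 3.** *Let $q$, $a$ and $\gamma$ be as in Assumption 1. Let $W$ be a real symmetric kernel with $e^{\gamma|s-t|/2}W(s,t)\in L^2(\mathbf R^2)\cap L^\infty(\mathbf R^2)$. Then $T=A_0+W$ has nonempty absolutely continuous spectrum.*

**Proof.** Choose a noncritical value $\lambda_0\in(0,\max a)$. Let $p_1,\dots,p_m$ now be the real solutions of $a(p)=\lambda_0$ at which $a'>0$. Choose $0<\alpha\le\gamma/8$ such that there are no nonreal solutions with $|\operatorname{Im}p|\le\alpha$.

For $z$ in a small disc about $\lambda_0$, the function $|a-z|$ is bounded below on the line $\operatorname{Im}p=\alpha$. If also $\operatorname{Im}z>0$, the zeros of $a-z$ between this line and $\mathbf R$ are the continuations $p_j(z)$. Put $G(z)=(A_0-z)^{-1}$. Shifting the contour gives, for $f$ with compact support,
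$$G(z)f=G^\alpha(z)f+i\sum_j\frac{\widehat f(p_j)}{a'(p_j)}e^{ip_js}.\tag{3.1}$$
Here $e^{\alpha s}G^\alpha e^{-\alpha s}$ is the bounded Fourier multiplier $(a(p+i\alpha)-z)^{-1}$.

Formula (3.1) continues $G$, compressed to any bounded interval, analytically to the disc. For real $z=\lambda$ it reads $G=G^\alpha+iUU^*$, where $Uv=\sum_jv_ja'(p_j)^{-1/2}e^{ip_js}$. The Fourier representation of $A_0$ also gives $\operatorname{Im}G\ge\frac12UU^*$.

Put $\psi(s)=e^{-\gamma|s|/4}$, and let $Q$ be the part of $W$ where $\min(|s|,|t|)\le R$. The operators $\psi^{-1}Q$, $T\psi$ and $(T-Q)\psi$ are Hilbert–Schmidt. So $T^2-(T-Q)^2$ is of trace class, and by the Kato–Rosenblum theorem we may replace $T$ by $T-Q$. Taking $R$ large, we may therefore assume that the weighted $L^2$ norm of $W$ is small.

Let $W_N$ be the restriction of $W$ to $[-N,N]^2$. Put $T_N=A_0+W_N$, with spectral measure $E_N$, and
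$$D_N(z)={\det}_2(1+W_NG(z)).$$
Conjugation by $e^{\alpha s}$ and the smallness of $W$ give $|\det_2(1+W_NG^\alpha)|\ge\frac12$.

For real $\lambda$ with $D_N(\lambda)\ne0$, put $M=(1+GW_N)^{-1}$ and $\Theta=1-iU^*W_NMU$. The finite rank perturbation formula for determinants gives
$${\det}_2(1+W_NG^\alpha)=D_N\cdot\det\Theta\cdot e^{i\operatorname{tr}U^*W_NU}.$$
The trace is real, so $\|\Theta\|^m\ge1/(2|D_N|)$.

Choose a unit vector $v$ with $|\Theta v|=\|\Theta\|$, and put $u=MUv$. Then $u=U\Theta v-G^\alpha W_Nu$ on $\mathbf R$, and $u$ solves the integral equation $T_Nu=\lambda u$. Therefore
$$\Phi(x)=2\operatorname{Im}\iint_{s>x>t}T_N(s,t)\overline{u(s)}u(t)\,ds\,dt$$
is independent of $x$.

For the kernel of $A_0$ and the function $e^{ips}$, this expression equals $a'(p)$. Cross terms between different $p_j$ have mean zero in $x$. Averaging as $x\to+\infty$ thus gives $\Phi=|\Theta v|^2$, while taking $x=0$ gives $\Phi\le C\|\psi u\|^2$.

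Consider the measures $\nu_N=\|\psi E_N(\cdot)\|_2^2$ near $\lambda_0$. As in (2.2), they are uniformly bounded. Since $T_N\to T$ in norm and $T_N\psi\to T\psi$ in Hilbert–Schmidt norm, they converge weakly to the corresponding measure $\nu$ for $T$. For $f$ with compact support,
$$\operatorname{Im}\langle(T_N-\lambda-i0)^{-1}f,f\rangle=\langle M(\operatorname{Im}G)M^*f,f\rangle\ge\tfrac12|\langle f,u\rangle|^2.$$
Sum this over $f=\psi e$, with $e$ running through an orthonormal basis of compactly supported functions. For almost every $\lambda$ near $\lambda_0$ we obtain
$$\nu_N'(\lambda)\ge\frac1{2\pi}\|\psi u\|^2\ge C^{-1}|D_N(\lambda)|^{-2/m}.\tag{3.2}$$

For $\operatorname{Im}z>0$, Taylor's formula gives
$$\log D_N(z)=-\int_0^1(1-\tau)\operatorname{tr}\big[(W_N(A_0+\tau W_N-z)^{-1})^2\big]\,d\tau.$$
Hence $|\log D_N(z)|\le C(\operatorname{Im}z)^{-2}$.

Take a small triangle in the upper half of the disc, with a real base $J\ni\lambda_0$ and base angles $\pi/4$. Let $\varpi$ be its harmonic measure at an interior point. The density of $\varpi$ is bounded and vanishes to third order at the ends of $J$. The function $D_N$ is analytic on the closed triangle and has no zeros inside. So the mean value formula gives $\int_J\log|D_N|\,d\varpi\le C$. By (3.2),
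$$\int_J\log\nu_N'\,d\varpi\ge-C\qquad\text{for all }N.\tag{3.3}$$

Suppose $\nu$ were singular. Choose a compact set $F\subset J$ with $\varpi(F)>0$ and $\nu(F)=0$. Then $\nu_N(F)\to0$. Use $\log x\le bx-\log b$ on $F$ and $\log x\le x$ elsewhere. The upper limit of the integrals in (3.3) is then at most $C-\varpi(F)\log b$ for every $b>0$, a contradiction. □

We can now answer the question of the introduction.

**Theorem 2.** *Let $K$ be a Mercer kernel on $\mathbf R^n$ satisfying (1.2).*

(a) *Suppose $\omega$ satisfies (1.3) and $\int_0^\infty\omega^2=\infty$. Then the Mercer theorem holds for a smooth radial density $r$ with $|r(x)-1|\le\omega(|x|)$ and $r(x)\to1$ at infinity. The series (1.1) converges absolutely and locally uniformly, and $\{\sqrt{\lambda_i}\phi_i\}$ is an orthonormal basis of $\mathcal H_K$. Every point of $[0,\max a]$ is a limit of eigenvalues. One profile $\rho$, with $r(x)=\rho(|x|)$, serves any prescribed countable family of such kernels.*

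(b) *The Mercer theorem fails for every radial density $r(x)=\rho(|x|)$ with $\int_0^\infty(\rho-1)^2<\infty$. If $n=1$, it fails for every density with $r-1\in L^2(\mathbf R)$.*

**Proof.** (a) Apply Theorem 1 to the operators given by Proposition 2, and then use Proposition 1 and [14, Theorems 2 and 3]. Since $r\to1$, the operator $S_r-S_1$ is compact. So the essential spectrum of $S_r$ is $[0,\max a]$. The eigenvalues of an operator with pure point spectrum are dense in its spectrum.

(b) If $n=1$, then $W=S_r-A_0$ satisfies the hypothesis of Proposition 3. If $n\ge2$, take one summand $S$ from Proposition 2. Let $T$ be the direct sum of $S$ and its reflection on $L^2(-\infty,0)$. By (2.1), the kernel $W=T-A_0$ satisfies
$$|W(s,t)|\le C\big(|\rho(|s|)-1|+|\rho(|t|)-1|+(1+|s|+|t|)^{-2}\big)e^{-\gamma|s-t|}$$
when $st>0$, and $|W(s,t)|\le Ce^{-\gamma(|s|+|t|)}$ when $st<0$. So Proposition 3 applies again. In both cases $S_r$ has absolutely continuous spectrum, and Proposition 1 excludes (1.1). □

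Taking $\omega(s)=(1+s)^{-1/2}$ gives the following.

**Corollary 1.** *Let $n=1$ and $1\le p<\infty$. The Mercer theorem holds for some density with $r-1\in L^p(\mathbf R)$ if and only if $p>2$.*

## 4. Examples of Gaussian and exponential kernels

**Example 1.** *Let $K(x,y)=e^{-|x-y|^2/c^2}$ on $\mathbf R^n$ and let $\delta>0$. The Mercer theorem holds for a smooth radial density with*
$$|r(x)-1|\le\frac{\delta}{(2+|x|)^{1/2}\log^{1/2}(2+|x|)},$$
*and the eigenvalues are dense in $[0,(c\sqrt\pi)^n]$. If the logarithm is raised to any power greater than $1/2$, the Mercer theorem fails for every radial density satisfying the bound.*

**Proof.** For this envelope $s\,\omega(s)^2$ is comparable to $1/\log s$, so Assumption 2 holds. A larger power of the logarithm makes the envelope square integrable. Since $a(p)=(c\sqrt\pi)^ne^{-c^2p^2/4}$, the assertions follow from Theorem 2. □

The last example shows that monotonicity of $\omega$ cannot replace (1.3).

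**Example 2.** *Let $K(x,y)=e^{-|x-y|}$ on $\mathbf R$. There is a positive nonincreasing $\omega$ with $\int_0^\infty\omega^2=\infty$ such that the Mercer theorem fails for every density with $|r(x)-1|\le\omega(|x|)$.*

**Proof.** Put $s_0=0$, $s_1=2$ and $s_{j+1}=\exp(s_j^2)$ for $j\ge1$. Let $\omega=s_{j+1}^{-1/2}$ on $[s_j,s_{j+1})$. Then $\int\omega^2=\infty$, and $\int_0^s\omega\le s_j+1$ for $s\le s_{j+1}^{1/2}$.

Let $\phi$ be a real eigenfunction of $L_K$ with eigenvalue $\lambda\in(0,2)$. It solves $-\phi''+\phi=2r\phi/\lambda$. So $y=(\phi')^2+(2/\lambda-1)\phi^2$ is positive and integrable, and $|y'|\le C\omega y$ on $(0,\infty)$. It follows that
$$\int_0^\infty y\ge y(0)\,e^{-C(s_j+1)}e^{s_j^2/2}\qquad\text{for all }j\ge1,$$
which is impossible. Hence $(0,2)$ contains no eigenvalue. It lies in the spectrum because $r\to1$, so Proposition 1 excludes (1.1). □

## References

[1] A. Avila, D. Damanik, Pure point spectrum is generic, arXiv:2606.12121.

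[2] S. Becker, M. Yang, Lenses make many points: Pure point spectrum disproves Simon's $L^2$ conjecture, arXiv:2610.31637.

[3] C. Carmeli, E. De Vito, A. Toigo, Reproducing kernel Hilbert spaces and Mercer theorem, arXiv:math/0504071.

[4] P. Deift, R. Killip, On the absolutely continuous spectrum of one-dimensional Schrödinger operators with square summable potentials, Comm. Math. Phys. 203 (1999) 341–347.

[5] S.A. Denisov, A. Kiselev, Spectral properties of Schrödinger operators with decaying potentials, arXiv:math/0509668.

[6] H. von Dreifus, A. Klein, A new proof of localization in the Anderson tight binding model, Comm. Math. Phys. 124 (1989) 285–299.

[7] V. Jakšić, S. Molchanov, Localization for one dimensional long range random Hamiltonians, Rev. Math. Phys. 11 (1999) 103–135.

[8] R. Killip, Perturbations of one-dimensional Schrödinger operators preserving the absolutely continuous spectrum, Int. Math. Res. Not. 2002 (38) 2029–2061.

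[9] R. Killip, B. Simon, Sum rules for Jacobi matrices and their applications to spectral theory, Ann. of Math. 158 (2003) 253–321.

[10] A. Kiselev, Y. Last, B. Simon, Modified Prüfer and EFGP transforms and the spectral analysis of one-dimensional Schrödinger operators, Comm. Math. Phys. 194 (1998) 1–45.

[11] B. Simon, Orthogonal Polynomials on the Unit Circle, Part 1, American Mathematical Society, Providence, 2005.

[12] B. Simon, T. Spencer, Trace class perturbations and the absence of absolutely continuous spectra, Comm. Math. Phys. 125 (1989) 113–125.

[13] I. Steinwart, C. Scovel, Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs, Constr. Approx. 35 (2012) 363–417.

[14] H. Sun, Mercer theorem for RKHS on noncompact sets, J. Complexity 21 (2005) 337–349.
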